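# A SHORT PROOF OF THE ITERATION BOUND FOR A LARGE-UPDATE INTERIOR-POINT METHOD FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*The iteration bound of Peng, Roos and Terlaky for their large-update method is derived from two elementary estimates in one variable. The centered starting point, the default step size, the range of the parameters and the constants in the bound are those of the original theorem.*

## 1. Introduction

Large-update interior-point methods (IPMs) for Linear Optimization (LO) reduce the barrier parameter by a constant factor and then recenter by damped Newton steps. With the logarithmic barrier function, the usual analysis gives $O(n\log\frac n\varepsilon)$ iterations for $n$ variables and accuracy $\varepsilon$. Peng, Roos and Terlaky [7] lowered this to $O(\sqrt n\log n\log\frac n\varepsilon)$ by using a polynomial barrier function. This paper gives a short, self-contained proof of their theorem.

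### 1.1. Notation

Products, quotients, powers and inequalities of vectors are understood coordinatewise. We write $e$ for the vector of $n$ ones, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm.

### 1.2. The method

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

As in [7], a feasible triple $(x,y,s)$ with $x=s=e$ is assumed to be given. Fix $q>1$. For a strictly feasible triple and $\mu>0$, put $v:=\sqrt{xs/\mu}$. The barrier function and the norm of its gradient are

$$\Psi(v):=\frac{\|v\|^2-n}{2}+\sum_{i=1}^n\psi_b(v_i),\qquad \sigma:=\|v^{-q}-v\|,$$

where

$$\psi_b(t):=\frac{t^{1-q}-1}{q-1}=\int_t^1\xi^{-q}\,d\xi,\qquad t>0. \tag{1}$$

The search direction is the solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v\,(v^{-q}-v).$$

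Equivalently, $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ are the components of $v^{-q}-v$ in the null space and the row space of $A\operatorname{diag}(x/v)$. Thus

$$d_x+d_s=v^{-q}-v,\qquad d_x^Td_s=0,\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{2}$$

The default step size of [7] is

$$\alpha:=\frac{1}{3q\sigma(1+\sigma)^{1/q}}. \tag{3}$$

In the algorithm below, $v$, $\alpha$ and the direction always refer to the current $x$, $s$ and $\mu$.

**Primal-Dual Algorithm for LO**

```
Input: q > 1;  τ ≥ 1;  0 < θ < 1;  0 < ε < n.
begin
   x := e;  s := e;  μ := 1;
   while nμ ≥ ε do                       (outer iteration)
   begin
      μ := (1 − θ)μ;
      while Ψ(v) ≥ τ do                  (inner iteration)
         (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
   end
end
```

The condition $\varepsilon<n$ is tacit in [7]. It says that $\log\frac n\varepsilon$ is positive.

### 1.3. Aim of this paper

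Our aim is to prove Theorem 6.1 of [7], which bounds the total number of inner iterations of this algorithm. It is restated, under the same number, in Section 6.

The proof in [7] specializes the theory of self-regular functions [8]. The closest later work is the simplified scheme of Bai, El Ghami and Roos [3], which covers a large class of kernel functions, including the present one. See also Amini and Peyghami [2] for another family of kernel functions. Ai and Zhang [1] obtained $O(\sqrt n\log\frac n\varepsilon)$ iterations with large updates, but for a different algorithm.

Section 2 explains which parts of the analyses in [3, 7] can be dropped. Our proof consists of Lemmas 2.1, 3.1 and 4.1, followed by a short count in Sections 5 and 6. It uses no result from the cited papers.

## 2. Preliminaries

### 2.1. The standard approach

Most of the work in [7] concerns the change in $\Psi$ as a function of a variable step size. This function is majorized by a second one, whose second derivative is estimated and integrated twice to give a third. The minimizer of the third function is computed and compared with (3), and a separate lemma on convex functions then yields the decrease. Further lemmas bound the coordinates of $v$, the feasible step sizes, $\|v\|$ and $\Psi$. In all, nine lemmas and two corollaries are involved. The scheme of [3] keeps this plan and expresses the estimates through inverse functions of the kernel function and of its derivative.

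### 2.2. An observation

There is no need to let the step size vary. We shall see that the step (3) changes each coordinate of $x$ and $s$ by a fraction of at most $1/(3q)$. On that scale, the Taylor series of $\psi_b$ is dominated by a geometric series.

**Lemma 2.1.** *If $t>0$ and $|h|\le t/(3q)$, then*

$$\psi_b(t+h)\le\psi_b(t)-t^{-q}h+\tfrac34\,q\,t^{-q-1}h^2.$$

**Proof:** Since $|h|<t$, the binomial series gives

$$\psi_b(t+h)=\psi_b(t)-t^{-q}h+\tfrac12\,q\,t^{-q-1}h^2-\cdots.$$

For $k\ge2$, the term of degree $k+1$ is the term of degree $k$ times $-\frac{q+k-1}{k+1}\cdot\frac ht$. This factor has modulus at most $q|h|/t\le\frac13$. So the terms of degree at least two add up to at most $\frac32$ times the quadratic term. $\square$

This is the analogue for $\psi_b$ of the inequality $-\log(1+h)\le -h+\frac{h^2}{2(1-|h|)}$, $|h|<1$, familiar from the analysis of Karmarkar's method [4]. The idea of combining such an inequality with a step of bounded relative length is borrowed from potential reduction methods, in particular from Kojima, Mizuno and Yoshise [5]. Lee and Vempala [6] use steps of bounded relative length in a similar way, for a short-step method with a hyperbolic cosine potential.

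## 3. Bounds for $v$ and the displacement

Everything we need to know about $v$ follows from one chain of inequalities. It sharpens Lemma 5.1 of [7] by its last term, which makes a separate study of the coordinates of $v$ unnecessary.

**Lemma 3.1.** *For every $v>0$,*

$$\|v-e\|^2\le2\Psi(v)\le\sigma^2-\|v^{-q}-e\|^2.$$

**Proof:** The integrand in (1) is decreasing, so $1-t\le\psi_b(t)\le t^{-q}(1-t)$, both for $t\le1$ and for $t\ge1$. Doubling and adding $t^2-1$ gives

$$(t-1)^2\le t^2-1+2\psi_b(t)\le(t^{-q}-t)^2-(t^{-q}-1)^2.$$

Now put $t=v_i$ and sum over $i$. $\square$

In particular $\Psi(v)\ge0$, and we read off

$$\|v\|\le\sqrt n+\sqrt{2\Psi(v)},\qquad \sigma\ge\sqrt{2\Psi(v)},\qquad v_i^{-q}\le1+\sigma. \tag{4}$$

For $\sigma>0$, the last inequality and (3) give

$$\alpha\sigma\le\frac{v_i}{3q},\qquad 1\le i\le n. \tag{5}$$

## 4. Decrease of the barrier function in one step

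Let $v_+$ denote the vector $v$ after one inner iteration.

**Lemma 4.1.** *If $(x,y,s)$ is strictly feasible and $\Psi(v)\ge1$, then the step (3) preserves strict feasibility, and*

$$\Psi(v_+)\le\Psi(v)-\frac{\Psi(v)^{\frac{q-1}{2q}}}{18q}.$$

**Proof:** By (4), $\sigma\ge\sqrt2$. By (2) and (5), both $|\alpha d_{xi}|$ and $|\alpha d_{si}|$ are at most $v_i/(3q)$. Hence the new iterates $x(v+\alpha d_x)/v$ and $s(v+\alpha d_s)/v$ are positive. The equality constraints are preserved by the definition of the direction.

We have $v_+^2=(v+\alpha d_x)(v+\alpha d_s)$. Orthogonality and the arithmetic-geometric mean inequality give, respectively,

$$\|v_+\|^2=\|v\|^2+\alpha v^T(d_x+d_s),\qquad v_+^{1-q}\le\frac{(v+\alpha d_x)^{1-q}+(v+\alpha d_s)^{1-q}}2.$$

The second relation says that $\psi_b(v_{+i})$ is at most the mean of $\psi_b(v_i+\alpha d_{xi})$ and $\psi_b(v_i+\alpha d_{si})$. Applying Lemma 2.1 to these two values, we get

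$$\Psi(v_+)-\Psi(v)\le\frac\alpha2\,(v-v^{-q})^T(d_x+d_s)+\frac{3q\alpha^2}{8}\sum_{i=1}^nv_i^{-q-1}\left(d_{xi}^2+d_{si}^2\right).$$

Here $3q\alpha/v_i\le1/\sigma$ by (5), and $v_i^{-q}\le1+\sigma$ by (4). With (2) and (3) it follows that

$$\Psi(v_+)-\Psi(v)\le-\frac{\alpha\sigma^2}{2}+\frac{\alpha\sigma(1+\sigma)}8=-\frac{3\sigma-1}{24q(1+\sigma)^{1/q}}\le-\frac{(1+\sigma)^{\frac{q-1}q}}{18q}.$$

The last step uses $3\sigma-1\ge\frac43(1+\sigma)$, which holds because $\sigma\ge\sqrt2>\frac75$. Finally, $1+\sigma\ge\sqrt{\Psi(v)}$ by (4). $\square$

The two relations for $v_+$ are also the starting point of [7], where the second is obtained from exponential convexity.

## 5. Increase of the barrier function in one update

Suppose that $\Psi(v)\le\tau$. An update of $\mu$ replaces $v$ by $v/\sqrt{1-\theta}$. We argue as in [7]: since $\psi_b$ is decreasing, only the quadratic part of $\Psi$ can grow. So (4) gives

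$$\Psi\!\left(\frac v{\sqrt{1-\theta}}\right)\le\Psi(v)+\frac{\theta\|v\|^2}{2(1-\theta)}\le\tau+\frac{\theta\,(\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}\le\frac43\,\Psi_0, \tag{6}$$

where

$$\Psi_0:=\tau+\frac{\theta}{2(1-\theta)}\left(2\tau+\sqrt{2n\tau}+n\right).$$

The last inequality in (6) follows from $2\sqrt{2n\tau}\le n+2\tau$.

## 6. Complexity analysis

**Theorem 6.1** (Peng, Roos and Terlaky [7]). *Let $q>1$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$. Started from a feasible triple with $x=s=e$, the algorithm with step size (3) stays strictly feasible, and its total number of inner iterations does not exceed*

$$\left\lceil\frac{48q^2\left(\tau+\frac{\theta}{2(1-\theta)}\left(2\tau+\sqrt{2n\tau}+n\right)\right)^{\frac{q+1}{2q}}}{q+1}\right\rceil\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil.$$

**Proof:** Put $\gamma:=\frac{q+1}{2q}<1$. As in [7], we follow the quantity $\Psi^\gamma$. Lemma 4.1 applies to every inner iteration, because $\tau\ge1$. With the concavity of $t^\gamma$ it gives

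$$\Psi(v_+)^\gamma-\Psi(v)^\gamma\le\gamma\,\Psi(v)^{\gamma-1}\bigl(\Psi(v_+)-\Psi(v)\bigr)\le-\frac{\gamma}{18q}=-\frac{q+1}{36q^2}.$$

Every outer iteration begins with $\Psi(v)<\tau$, the first one because $\Psi(e)=0$. By (6), after the update $\Psi^\gamma$ is at most $(\frac43\Psi_0)^\gamma\le\frac43\Psi_0^\gamma$. Since $\Psi^\gamma$ stays nonnegative, the outer iteration contains at most $48q^2\Psi_0^\gamma/(q+1)$ inner iterations.

For $K:=\lceil\frac1\theta\log\frac n\varepsilon\rceil\ge1$ we have $n(1-\theta)^K<n\exp(-\theta K)\le\varepsilon$. So there are at most $K$ outer iterations. $\square$

For fixed $\theta$, $1\le\tau=O(n)$ and $\varepsilon\le n/2$, the bound is $O\bigl(q\,n^{\frac{q+1}{2q}}\log\frac n\varepsilon\bigr)$. If $n\ge8$, we may take $q=\frac12\log n$. Then $n^{1/(2q)}=\exp(1)$, and the bound is

$$O\!\left(\sqrt n\,\log n\,\log\frac n\varepsilon\right).$$

**Remark 6.2.** In Lemma 5.5 of [7], the square $(\sqrt n+\sqrt{2\Psi})^2$ is expanded with middle term $\sqrt{2n\Psi}$ instead of $2\sqrt{2n\Psi}$, and the expression $\Psi_0$ in the theorem inherits this slip. This is the reason for the factor $\frac43$ in (6). Lemma 4.1 has the constant $18$ where [7] has $24$, which makes up for that factor. The theorem is therefore valid with its printed constants.

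## 7. Concluding remarks

The proof rests on two properties of $\psi_b$: its derivative is monotone (Lemma 3.1), and its Taylor series decays geometrically for relative displacements up to $1/(3q)$ (Lemma 2.1). It needs no majorizing function of the step size, no minimization and no inverse function. The same two properties explain the form of (3). The factor $(1+\sigma)^{-1/q}$ is a lower bound for the coordinates of $v$, the factor $1/\sigma$ normalizes the direction, and $1/(3q)$ is the admissible relative displacement.

The step size enters the count only through the conclusion of Lemma 4.1. Hence Theorem 6.1 also holds for any rule that keeps the iterates strictly feasible and decreases $\Psi$ at least as much as (3) does, such as an exact line search. Our argument uses the particular form of $\psi_b$, and we make no claim for the wider classes of barrier functions treated in [3, 8].
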